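# Filtering Hamiltonian Dynamics with One Moving Sensor: Convergence without Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the filtering of nonlinear PDEs from finitely many sensors normally use dissipation to remove the unobserved scales. We show that, for a class of Hamiltonian equations, random motion of the sensors can take its place. For the cubic Schrödinger equation with known coefficients on the square two-dimensional torus, we construct an online filter fed by a single point sensor of large but bounded speed. With exact data, it converges almost surely in $L^2$ to any given solution with a known $H^1$ bound. In the defocusing case, this covers all solutions with given bounds on mass and energy. With noise of size $\varepsilon$, the root-mean-square error at every time $t$ is $O(t^{-1/(2\rho)}+\varepsilon^{1/(1+\rho)})$, where the design parameter $\rho>0$ can be arbitrarily small. No finite set of static point sensors achieves this bound. We prove an analogous estimate in every dimension for semilinear Hamiltonian equations with positive elliptic dispersion. It assumes a solution bounded in a high Sobolev norm and averaging sensors whose kernel has algebraic Fourier decay. For unknown coefficients, we obtain time-averaged bounds.

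## 1 Introduction

Hamiltonian PDEs describe waves that propagate without losing energy. They also fail to lose their errors: a small-scale discrepancy between a forecast and the true state is never damped, and instabilities may amplify it. This is a basic obstacle to filtering, since finitely many sensors resolve only finitely many degrees of freedom at a given instant. Mula, Pagliantini and Vismara [1, 2] proposed to move the sensors and to exploit the symplectic structure. Our goal is to prove that these two ingredients can give convergence to the full infinite-dimensional state, with a stability estimate that does not deteriorate in time.

Section 1.1 formulates the problem and Section 1.2 explains the mechanism of the recovery. Sections 1.3 and 1.4 summarize the results and relate them to the literature.

### 1.1 The filtering problem

Let $\mathbf D=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure, and let $\mathbf H=L^2(\mathbf D)\times L^2(\mathbf D)$. We identify $(u^q,u^p)$ with $u^q+\mathrm iu^p$ and set
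$$\langle u,v\rangle=\operatorname{Re}\int u\bar v,\qquad \mathcal Ju=-\mathrm iu,\qquad \omega(u,v)=\langle\mathcal Ju,v\rangle .$$
We write $\|\cdot\|$ for the norm of $\mathbf H$, $\Lambda=(1-\Delta)^{1/2}$, $\langle k\rangle=(1+|k|^2)^{1/2}$, and $\|u\|_\sigma=\|\Lambda^\sigma u\|$ for the norm of $H^\sigma$.

The model is a Hamiltonian equation
$$\dot u=\mathcal J\big(Au+F_\theta(u)\big),\tag{1}$$
with $\theta$ in a compact metric space $\boldsymbol\Theta$. Time is divided into cycles $[t_j,t_{j+1}]$, where $t_j=j\tau$. In cycle $j$, the $m$ sensors return
$$z_i(t)=\big(Gu^\dagger(t)\big)(x_i(t))+\xi_i(t),\qquad 1\le i\le m,\quad t\in\mathbf T_j .$$
The random positions $x_i(t)$ and the sets $\mathbf T_j$ of reading times are specified in Section 3. We study two settings.

**(S1) Finite energy and point sensors.** Here $d=2$, $A=-\Delta$, $G=\mathrm{Id}$, and
$$F_\theta(u)=V_\theta u+\kappa_\theta|u|^2u .$$
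The pair $(V_\theta,\kappa_\theta)\in C^1(\mathbf D;\mathbb R)\times\mathbb R$ depends continuously on $\theta$. We put $s=1$ and choose any $\rho\in(0,1/10)$.

**(S2) Smooth solutions and local averages.** Here $d\ge1$, and $A$ is a Fourier multiplier with positive symbol $A(k)\asymp\langle k\rangle^a$ for some $a>0$. The nonlinearity is
$$F_\theta(u)=\Gamma\,\nabla_u\phi_\theta(x,\Gamma u),$$
where $\Gamma$ is a Fourier multiplier with bounded real symbol and $\phi_\theta\in C^\infty(\mathbf D\times\mathbb R^2;\mathbb R)$ depends continuously on $\theta$. The sensors read $Gu=g*u$, with $g$ real and even. We require
$$c_g\langle k\rangle^{-\rho}\le|\hat g(k)|\le C_g\langle k\rangle^{-\rho},\qquad c_g>0,\qquad\rho>d/2,\qquad s\ge3\rho+2a .$$

**Task and assumptions.** Recover $u^\dagger(t)$ from the readings up to time $t$, assuming that:

- **(A1)** $u^\dagger$ solves (1) with $\theta=\theta^\dagger$ on $\mathbf T=[0,t_J)$, where $J\le\infty$. It does not depend on the sensor positions, and $\|u^\dagger(t)\|_s\le R$ on $\mathbf T$ for a known $R$.
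- **(A2)** In every cycle, the mean of $|\xi_i(t)|^2$ over sensors and reading times is at most $\varepsilon^2\le1$. The noise may be adversarial, but it cannot depend on positions drawn in later cycles.

**Remark 1.** Nothing else is assumed about the initial state. In (S1), conservation of mass and energy gives the bound in (A1) for all times if $\kappa_{\theta^\dagger}\ge0$. By the Gagliardo–Nirenberg inequality, the same holds for $\kappa_{\theta^\dagger}<0$ and small mass. In (S2), the bound is a hypothesis.

### 1.2 Main strategy for the recovery

We aim at a gain in a weak norm. A reading at a random position reduces the squared $L^2$ norm of the error $w$, on average, by a multiple of $\|w\|_{-\rho}^2$. For a general equation this is of no use, since the flow increases $\|w\|^2$ at a rate proportional to $\|w\|^2$.

Our main observation is that, in (S1) and (S2), the increase is also controlled by the weak norm, possibly after passing to an equivalent quadratic form. The sensors can then compensate it. The next lemma turns this balance into an error bound.

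**Lemma 1.** Let $w_j$ and $Q_j$ be adapted to a filtration $(\mathcal F_j)$, with $\|w_j\|_s\le3R$ and $\frac12\|w_j\|^2\le Q_j\le2\|w_j\|^2$. Assume that, for some $c>0$,
$$\mathbb E[Q_{j+1}\mid\mathcal F_j]\le Q_j-c\|w_j\|_{-\rho}^2+C\varepsilon_*^2,\qquad0\le j<J.\tag{2}$$
Then
$$\mathbb E\|w_j\|^2\le C'\big((1+j)^{-s/\rho}+\varepsilon_*^{2s/(s+\rho)}\big),$$
where $C'$ depends only on $c,C,R,s,\rho$. If $\varepsilon_*=0$ and $J=\infty$, then $\|w_j\|\to0$ almost surely.

*Proof.* Put $\alpha=\rho/s$ and $q_j=\mathbb EQ_j\le18R^2$. The interpolation inequality
$$\|w\|\le\|w\|_{-\rho}^{s/(s+\rho)}\|w\|_s^{\rho/(s+\rho)}\tag{3}$$
and Jensen's inequality give $q_{j+1}\le q_j-c_1q_j^{1+\alpha}+C\varepsilon_*^2$. Decrease $c_1$ so that $q\mapsto q-c_1q^{1+\alpha}$ is increasing on $[0,18R^2]$. Define $q_*$ by $c_1q_*^{1+\alpha}=C\varepsilon_*^2$. We may assume $q_*\le18R^2$, since otherwise the bound is trivial.

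Let $p_j=(q_j-q_*)_+$. If $p_j=0$, monotonicity gives $p_{j+1}=0$. Otherwise $q_j^{1+\alpha}\ge q_*^{1+\alpha}+p_j^{1+\alpha}$, so $p_{j+1}\le p_j(1-c_1p_j^\alpha)$. Hence $p_{j+1}^{-\alpha}\ge p_j^{-\alpha}+\alpha c_1$ as long as $p_{j+1}>0$, which proves the bound.

If $\varepsilon_*=0$, summing (2) gives $\mathbb E\sum_j\|w_j\|_{-\rho}^2<\infty$. The last claim follows from (3). ∎

### 1.3 Contributions and outline of the paper

Under (A1)–(A2), with $\theta^\dagger$ known and sufficiently frequent readings, our filter satisfies
$$\big(\mathbb E\|v(t)-u^\dagger(t)\|^2\big)^{1/2}\le C\Big((1+t)^{-s/(2\rho)}+\varepsilon^{s/(s+\rho)}\Big),\qquad t\in\mathbf T .$$
This is Theorem 1 in setting (S1) and Theorem 2 in setting (S2). The constant does not depend on the time horizon, and the initial error need not be small. One may use a single sensor of bounded speed, or finitely many sensors of arbitrarily small speed. Theorem 3 gives a time-averaged bound when $\theta^\dagger$ is unknown, by evolving a probability distribution on $\boldsymbol\Theta$.

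The guarantees are probabilistic and hold for each fixed trajectory. The forecast uses the full PDE. Gaussian sensor kernels and quasilinear equations, such as the shallow water system, are not covered.

Section 2 collects facts about the dynamics and Section 3 defines the filter. Section 4 proves that the error is almost conserved, and Section 5 derives the error bounds. Section 6 proves lower bounds concerning static sensors, noise, and the structural assumptions.

### 1.4 Connections and novelties with respect to earlier works

- **Symplectic filtering.** The filters of [1, 2] reconstruct the state in evolving reduced spaces, and need at least as many measurements as reduced dimensions. The estimate in [2, Theorem 3] assumes a Lipschitz vector field. It contains an exponential factor in time, an approximation error, and the inverse of an inf-sup constant. Our estimate contains none of these, at the price of a full-order forecast. Evolving the parameter distribution is suggested as future work in [2].

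- **Nudging.** Our filter is a relative of nudging [3], and its projection step follows the truncated observers of [4]. Mobile observers were tested numerically in [5] and proved to synchronize the two-dimensional Navier–Stokes equations in [6]. These works concern dissipative systems. Titi and Victor [7] showed that finitely many Fourier modes do not determine solutions of the KdV and Euler equations. We know of no earlier convergence theorem, from finitely many point sensors, for all finite-energy solutions of a nonlinear conservative PDE in two dimensions.

- **Observability of conservative equations.** For linear equations, moving observation sets are studied in [8, 9], and observations along space-time segments in [10, 11]. Nonlinear Schrödinger equations on surfaces can be stabilized from suitable open sets [12], which provide infinitely many measurements at each instant.

- **Techniques.** The correction is a randomized Kaczmarz step [13]; polynomial rates for such steps with a fixed target appear in [14]. Wave action is a classical adiabatic invariant [15], and decoupling positive from negative frequencies up to a smoothing remainder is standard in normal form theory [16]. Here we obtain an almost conserved form directly from a Hilbert transform in time of $\omega$. The parameter update is the exponential weights method [17].

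## 2 Hamiltonian dynamics on the torus

### 2.1 Definition and examples

In (S2), the Hamiltonian is
$$\mathcal H_\theta(u)=\tfrac12\langle Au,u\rangle+\int\phi_\theta(x,\Gamma u)\,dx .$$
Schrödinger equations with arbitrary smooth potential energy correspond to $A=1-\Delta$ and $\Gamma=\mathrm{Id}$.

The wave equation $q_{tt}+(1-\Delta)q+f(x,q)=0$ corresponds to $A=\Lambda$, $\Gamma=\Lambda^{-1/2}$ and $u=\Lambda^{1/2}q+\mathrm i\Lambda^{-1/2}q_t$. The sensors then average $q$ and $q_t$ against $\Lambda^{1/2}g$ and $\Lambda^{-1/2}g$.

The periodization of $e^{-|x|/\sigma}$ is an admissible kernel for any width $\sigma>0$, with $\rho=d+1$.

### 2.2 Local theory and propagation of errors

In both settings there is $\tau_1\in(0,1]$, uniform in $\theta$, such that data with $\|u(0)\|_s\le2R$ generate a solution on $[-\tau_1,\tau_1]$ with $\|u(t)\|_s\le4R$.

In (S2), this follows from two standard facts, valid for $\sigma_0>d/2$. Composition with a smooth function is a smooth map on $H^{\sigma_0}$, with derivatives bounded on bounded sets. Multiplication by an element of $H^{\sigma_0}$ is bounded on $H^\sigma$ for $|\sigma|\le\sigma_0$.

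In (S1), we use Bourgain's estimate [18]: for every $\sigma>0$,
$$\|e^{\mathrm it\Delta}f\|_{L^4([0,1]\times\mathbf D)}\le C_\sigma\|f\|_\sigma .$$
Since $W^{19/20,4}(\mathbf D)\subset C^{2/5}(\mathbf D)$, the free flow maps $H^1$ into $L^4_tC^{2/5}_x$. Moreover, $\||u|^2u\|_1\le C\|u\|_{L^\infty}^2\|u\|_1$. The usual contraction argument therefore gives a unique solution in $C_tH^1\cap L^4_tC^{2/5}_x$, with
$$\|u\|_{L^4([0,\tau_1];C^{2/5})}+\sup_t\|\dot u(t)\|_{-1}\le C.\tag{4}$$
Solutions in (S1) are understood in this class. In particular, the point signals $t\mapsto u(t,x)$ are well defined in $L^4$.

Consider one cycle, shifted to $[0,\tau]$, with $\tau\le\tau_1$. Write $u=u^\dagger$, and let $v$ solve (1) with parameter $\theta$ and $\|v(0)\|_s\le2R$. Set
$$w=v-u,\qquad\tilde w(t)=e^{-t\mathcal JA}w(t),\qquad\mathcal E=\|w(0)\|_{-\rho}+\eta,$$
where the model error is
$$\eta=\eta(\theta)=\sup_{\|f\|_s\le4R}\|F_\theta(f)-F_{\theta^\dagger}(f)\|_\rho .$$
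The function $\eta$ is finite and continuous, and it vanishes at $\theta^\dagger$.

**Lemma 2.** For $\sigma\in\{-\rho,0\}$,
$$\sup_{[0,\tau]}\|w\|_\sigma+\tau^{-1/2}\int_0^\tau\|\dot{\tilde w}\|_\sigma\,dt\le C\big(\|w(0)\|_\sigma+\eta\big).\tag{5}$$
In particular,
$$\|w(\tau)\|_{-\rho}^2\ge\|w(0)\|_{-\rho}^2-C\tau^{1/2}\mathcal E^2.\tag{6}$$

*Proof.* We claim that $\|\dot{\tilde w}\|_\sigma\le L(t)\|w\|_\sigma+\eta$, with $\|L\|_{L^2(0,\tau)}\le C$. In (S2), this follows from the two facts above. In (S1), we use
$$F_\theta(v)-F_\theta(u)=\big(V_\theta+\kappa_\theta|u|^2+\kappa_\theta|v|^2\big)w+\kappa_\theta\,uv\,\bar w.\tag{7}$$
Multiplication by a $C^{2/5}$ function is bounded on $H^\sigma$ for $|\sigma|<2/5$, so the claim follows from (4). Since $\|\tilde w\|_\sigma=\|w\|_\sigma$, the Grönwall and Cauchy–Schwarz inequalities give (5), and (6) follows. ∎

### 2.3 Remarks on notation

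We denote by $\operatorname{av}_j$ the mean over $t\in\mathbf T_j$, and by $\mathcal M_j$ the mean over both $t\in\mathbf T_j$ and $1\le i\le m$. The $\sigma$-algebra $\mathcal F_j$ contains all positions and noise of the cycles before $j$. Unless stated otherwise, constants depend only on $R,s,\rho$, the kernel, and the family of equations.

## 3 The filtering scheme

**Motion of the sensors.** Divide $\mathbf D$ into rectangular cells $\mathbf D_1,\dots,\mathbf D_m$ of equal measure. Sensor $i$ travels along straight lines between points drawn uniformly in $\mathbf D_i$. All draws are independent of one another and of the past.

- In (S1), each cycle is split into $2P$ intervals of length $\ell=\tau/(2P)$. The sensors alternately travel and rest. During the $\nu$-th resting interval $I_\nu$, sensor $i$ stays at a newly drawn point $x_{i\nu}$ and records its signal. Thus $\mathbf T_j=I_1\cup\dots\cup I_P$.
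- In (S2), each sensor visits one new point per cycle and is read once, on arrival. Thus $\mathbf T_j=\{t_{j+1}\}$, and we set $P=1$.

The speed of sensor $i$ is at most $2P\operatorname{diam}(\mathbf D_i)/\tau$. For an integrable $\mathcal F_j$-measurable function $f$,
$$\mathbb E\big[\mathcal M_jf(t,x_i(t))\mid\mathcal F_j\big]=\operatorname{av}_j\int_{\mathbf D}f(t,x)\,dx.\tag{8}$$

**At $t=0$.** Choose $\theta\in\boldsymbol\Theta$ and set $v_0=0$.

**For $t>0$.** Cycle $j$ consists of three steps.

1. *Forecast.* Solve (1) with parameter $\theta$ and $v(t_j)=v_j$. This solution is the output on $[t_j,t_{j+1})$. For $t\in\mathbf T_j$, compute its innovations
$$y_i(t)=(Gv(t))(x_i(t))-z_i(t).$$

2. *Correction.* In (S1), define $h$ by its Fourier coefficients,
$$\hat h(k)=\langle k\rangle^{-2\rho}\,\mathcal M_j\Big[e^{-\mathrm ik\cdot x_i(t)-\mathrm i|k|^2(t_{j+1}-t)}\,y_i(t)\Big].\tag{9}$$
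In (S2), set
$$h=\gamma\,\mathcal M_j\big[g(\cdot-x_i)\,y_i\big],\qquad\gamma=\frac1{4\|g\|^2}.\tag{10}$$

3. *Projection.* Set $v_{j+1}=\Pi\big(v(t_{j+1}^-)-h\big)$, where $\Pi$ is the nearest-point projection in $\mathbf H$ onto $\{\|f\|_s\le2R\}$.

We show in (14) below that (9) defines an element of $\mathbf H$. The projection is a Fourier filter: if $\|y\|_s>2R$, then $\Pi y=(1+\lambda\Lambda^{2s})^{-1}y$, where $\lambda>0$ is fixed by $\|\Pi y\|_s=2R$. The next lemma shows that it does not increase the error, even in a perturbed metric.

**Lemma 3.** Let $B$ be symmetric on $\mathbf H$, with norm at most $1/3$ on both $\mathbf H$ and $H^s$. Put $Q(w)=\langle w+Bw,w\rangle$. If $\|u\|_s\le R$, then $Q(\Pi y-u)\le Q(y-u)$ for all $y\in\mathbf H$.

*Proof.* Suppose $v=\Pi y\ne y$, and let $w=v-u$. Then $y-u=w+\lambda\Lambda^{2s}v$ and $\|v\|_s=2R$. Since $Q\ge0$,
$$Q(y-u)-Q(w)\ge2\lambda\langle w+Bw,v\rangle_s\ge2\lambda\big(4R^2-2R^2-\tfrac13\cdot3R\cdot2R\big)=0.\qquad∎$$

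## 4 Almost conservation of the error

We keep the notation of Section 2.2.

### 4.1 Finite-energy Schrödinger solutions

The first term of (7) is a real potential and does not change $\|w\|$. The second couples two modes whose temporal frequencies add, so its effect averages out at high frequency.

**Lemma 4.** In (S1),
$$\|w(\tau)\|^2\le\|w(0)\|^2+C\tau^{1/2-5\rho}\,\mathcal E^2 .$$

*Proof.* By (7),
$$\frac d{dt}\|w\|^2\le2\kappa_\theta\operatorname{Im}\int uv\,\bar w^2+2\eta\|w\|_{-\rho}.$$
The last term integrates to at most $C\tau\mathcal E^2$.

For dyadic $N\ge1$, let $w_N$ contain the frequencies $N\le\langle k\rangle<2N$ of $w$. By (5),
$$\sup_t\|w_N\|+\int_0^\tau\|\dot{\tilde w}_N\|\,dt\le CN^\rho\mathcal E.\tag{11}$$
We claim that, for $N'\le N$,
$$\Big|\int_0^\tau\!\!\int uv\,\bar w_N\bar w_{N'}\Big|\le C\min\{\tau^{1/2},N^{-1/5}\}\,(NN')^\rho\,\mathcal E^2.\tag{12}$$
The bound with $\tau^{1/2}$ follows from $\|uv\|_{L^1_tL^\infty_x}\le C\tau^{1/2}$. It also settles the case $N=1$.

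Let $N\ge2$ and $M=N^{1/2}$. Denote by $u^\flat,v^\flat$ smooth Fourier cut-offs of $u,v$ to $|k|\le2M$, and put $b=u^\flat v^\flat$. By (4),
$$\|uv-b\|_{L^1_tL^\infty_x}\le CM^{-2/5}=CN^{-1/5}.$$
We may therefore replace $uv$ by $b$.

For the algebra norm $\|f\|_W=\sum_k|\hat f(k)|$, Cauchy–Schwarz gives $\|u^\flat\|_W\le CM\|u\|$ and $\|\dot u^\flat\|_W\le CM^2\|\dot u\|_{-1}$. The same holds for $v$. Hence
$$\|b\|_W+\|\dot b\|_W\le CM^3=CN^{3/2}.$$
Let $c_k(t)$ be the Fourier coefficients of $\tilde w$. The remaining integral equals
$$\sum_{k,k'}\int_0^\tau e^{\mathrm it(|k|^2+|k'|^2)}\,\hat b(t,k+k')\,\bar c_k(t)\,\bar c_{k'}(t)\,dt,$$
where $k$ and $k'$ run over the two dyadic shells. On this range, $|k|^2+|k'|^2\ge N^2/2$.

Integrate by parts once in $t$. Young's convolution inequality and (11) bound the boundary terms and the new integral by $CN^{-2}N^{3/2}(NN')^\rho\mathcal E^2$. This proves (12).

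Finally, since $\rho<1/10$, summation over dyadic $N'\le N$ gives
$$\sum_NN^{2\rho}\min\{\tau^{1/2},N^{-1/5}\}\le C\tau^{1/2-5\rho}.\qquad∎$$

### 4.2 A wave action built from the symplectic form

In (S2), $\rho$ may be large, and we need a quadratic form that is conserved to higher order. It depends on the unknown solution and is used only in the analysis.

**Lemma 5.** In (S2), let $0<\zeta\le1/3$. There are symmetric operators $B(t)$, determined by $u^\dagger$ and $\theta^\dagger$, with norm at most $\zeta$ on $H^\sigma$ for all $|\sigma|\le s$, such that $Q_t(w)=\langle w+B(t)w,w\rangle$ satisfies, on every cycle,
$$Q_{t_{j+1}}\big(w(t_{j+1}^-)\big)\le Q_{t_j}\big(w(t_j)\big)+C_\zeta\,\tau\,\mathcal E^2 .$$

*Proof.* **Construction.** Extend $u=u^\dagger$ by a time $\tau_1$ beyond the finite ends of $\mathbf T$. The operator $S(t)=DF_{\theta^\dagger}(u(t))$ is symmetric, because it is a Hessian. It is bounded on $H^\sigma$ for $|\sigma|\le s$.

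Let $U(t',t)$ be the propagator of $\dot\psi=\mathcal J(A+S(t))\psi$. By Duhamel's formula, $U(t+r,t)-e^{r\mathcal JA}$ has norm at most $C|r|$ on these spaces for $|r|\le\tau_1$.

Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Define the symmetric operator $B(t)$ by
$$\langle B(t)\psi,\psi\rangle=\frac1\pi\int\chi(r/\delta)\;\omega\big(\psi,[U(t+r,t)-e^{r\mathcal JA}]\psi\big)\,\frac{dr}r .$$
Its norm on $H^\sigma$, $|\sigma|\le s$, is at most $C\delta$. We fix $\delta\le\tau_1$ so that $C\delta\le\zeta$. By dominated convergence, $B(t)$ is weakly continuous in $t$.

**The linearized equation.** Let $\psi$ be an $H^s$ solution of the linearized equation. We prove that
$$\Big|\frac d{dt}Q_t(\psi(t))\Big|\le C\|\psi(t)\|_{-\rho}^2.\tag{13}$$
Put
$$\Sigma(\lambda)=\frac1\pi\int\chi(r)\frac{\sin\lambda r}r\,dr .$$
The derivative $\Sigma'$ is a Schwartz function and $\Sigma(+\infty)=1$. Since $A(k)\asymp\langle k\rangle^a$ is positive, $1-\Sigma(\delta A)$ maps $H^{-\rho}$ boundedly into $H^\rho$.

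Using $\omega(\psi,e^{r\mathcal JA}\psi)=\langle\psi,\sin(rA)\psi\rangle$, we obtain
$$Q_t(\psi(t))=\big\langle(1-\Sigma(\delta A))\psi(t),\psi(t)\big\rangle+\frac1\pi\int\chi(r/\delta)\,\omega\big(\psi(t),\psi(t+r)\big)\frac{dr}r .$$
The integral converges absolutely, because $\omega(\psi,\psi)=0$ and $\psi\in C^1_t\mathbf H$.

The first term has derivative $2\langle(1-\Sigma(\delta A))\psi,\mathcal JS\psi\rangle$, which obeys the bound in (13). For the second, the symmetry of $A$ and $S$ gives
$$\frac d{dt}\,\omega\big(\psi(t),\psi(t+r)\big)=\big\langle\psi(t),[S(t+r)-S(t)]\psi(t+r)\big\rangle .$$
The operator $A$ has cancelled, and the difference removes the singularity at $r=0$. The derivative of the second term is therefore
$$\frac1\pi\Big\langle\psi(t),\int K_0(r)\psi(t+r)\,dr\Big\rangle,\qquad K_0(r)=\chi(r/\delta)\int_0^1\dot S(t+\lambda r)\,d\lambda .$$

Substitute $\psi=A^{-1}(\mathcal J^{-1}\dot\psi-S\psi)$ and integrate by parts in $r$. The integral is unchanged when $K_l$ is replaced by
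$$K_{l+1}(r)=-K_l'(r)A^{-1}\mathcal J^{-1}-K_l(r)A^{-1}S(t+r).$$
We do this $n_*=\lceil2\rho/a\rceil$ times.

To justify the differentiations, note that $s-(n_*+1)a\ge\rho>d/2$. Differentiating (1) inductively gives $u\in C^l_tH^{s-la}$ for $l\le n_*+1$, with uniform bounds. Hence $S$ and its time derivatives up to order $n_*+1$ are bounded on $H^\sigma$ for $|\sigma|\le\rho$.

Each term of $K_{n_*}$ is a product of operators bounded on these spaces and of $n_*$ factors $A^{-1}$. Since $n_*a\ge2\rho$, it maps $H^{-\rho}$ into $H^\rho$. Together with $\|\psi(t+r)\|_{-\rho}\le C\|\psi(t)\|_{-\rho}$, this proves (13).

**The nonlinear equation.** The error solves $\dot w=\mathcal J\big((A+S)w+f\big)$, where
$$f=F_\theta(v)-F_{\theta^\dagger}(u)-Sw .$$
Taylor's formula in the algebra $H^\rho$, interpolation, and $s\ge3\rho$ give
$$\|f\|_\rho\le\eta+C\|w\|_\rho^2\le\eta+C\|w\|_{-\rho}\|w\|_{3\rho}\le\eta+C\|w\|_{-\rho}.$$
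In $\mathbf H$, we have $w(t')=U(t',t)w(t)+(t'-t)\mathcal Jf(t)+o(t'-t)$. It follows from (13) and (5) that
$$\frac d{dt}Q_t(w(t))\le C\|w\|_{-\rho}^2+2\langle w+Bw,\mathcal Jf\rangle\le C\mathcal E^2 .$$
Integrating over the cycle concludes the proof. ∎

## 5 Error and stability analysis

We write $v_\theta$ for the filter run with parameter $\theta$, and $w_j=v_j-u^\dagger(t_j)$. In both settings we prove that, for all $t\in\mathbf T$,
$$\big(\mathbb E\|v_\theta(t)-u^\dagger(t)\|^2\big)^{1/2}\le C_*\Big((1+t)^{-\frac s{2\rho}}+\big(\varepsilon+\eta(\theta)\big)^{\frac s{s+\rho}}\Big).\tag{$\star$}$$
The constant $C_*$ may also depend on $\tau$ and $P$. It does not depend on $t,J,m,\varepsilon,\theta$ or $u^\dagger$.

By Lemma 1 and (5) with $\sigma=0$, it suffices to verify (2) with $\varepsilon_*=\varepsilon+\eta$. In the next two proofs, the cycle is shifted to $[0,\tau]$ and expectations are conditional on $\mathcal F_j$. The forecast error $w(t)$ on the cycle is then deterministic.

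### 5.1 Point sensors

**Theorem 1.** In setting (S1), assume (A1)–(A2). There are $\tau_0,C_0>0$ such that $(\star)$ holds with $s=1$ whenever
$$\tau\le\tau_0\qquad\text{and}\qquad m\,P^{\rho/2}\,\tau\ge C_0 .$$
If in addition $J=\infty$, $\varepsilon=0$ and $\theta=\theta^\dagger$, then $\|v_\theta(t)-u^\dagger(t)\|\to0$ almost surely.

One may take $m=1$ and $P$ large. One may also take $P=1$ and many square cells, in which case the speed is $O(m^{-1/2})$.

*Proof.* The innovation is $y_i(t)=w(t,x_i(t))-\xi_i(t)$. Accordingly, we split $h=h^w-h^\xi$.

Let $r_2(n)=\#\{k\in\mathbb Z^2:|k|^2=n\}$. The divisor bound gives $r_2(n)\le C(1+n)^{\rho/2}$. The correction (9) is the mean of $mP$ contributions $h_{i\nu}$, one for each stop, and
$$\|h_{i\nu}\|^2\le C\sum_{n\ge0}(1+n)^{-3\rho/2}\Big|\frac1\ell\int_{I_\nu}e^{\mathrm int}y_i(t)\,dt\Big|^2\le\frac C{\ell^2}\int_{I_\nu}|y_i|^2dt.\tag{14}$$
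The last step is Bessel's inequality. The same bounds apply separately to the two parts of the innovation.

**The mean correction.** By (8),
$$\mathbb Eh^w=\Lambda^{-2\rho}w^{\rm av},\qquad w^{\rm av}=\operatorname{av}_j\,e^{\mathrm i(\tau-t)\Delta}w(t).$$
By (5), $\|w^{\rm av}-w(\tau)\|_{-\rho}\le C\tau^{1/2}\mathcal E$. Since $\|\Lambda^{-2\rho}f\|\le\|f\|_{-\rho}$, expanding the square gives
$$\|w(\tau)-\mathbb Eh^w\|^2\le\|w(\tau)\|^2-\|w(\tau)\|_{-\rho}^2+\|w^{\rm av}-w(\tau)\|_{-\rho}^2 .$$
Lemma 4 and (6) then yield
$$\|w(\tau)-\mathbb Eh^w\|^2\le\|w(0)\|^2-\|w(0)\|_{-\rho}^2+C\tau^{1/2-5\rho}\mathcal E^2.\tag{15}$$

**The variance.** Let $c_k$ be the Fourier coefficients of $\tilde w$, and put $\alpha_k=|c_k(0)|+\int_0^\tau|\dot c_k|\,dt$. Minkowski's inequality and (5) give
$$\sum_k\langle k\rangle^{-2\rho}\alpha_k^2\le C\mathcal E^2 .$$
The trivial bound and one integration by parts give
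$$\Big|\frac1\ell\int_{I_\nu}e^{\mathrm i\lambda t}c_k(t)\,dt\Big|\le\frac{4\alpha_k}{1+\ell|\lambda|},\qquad\lambda\in\mathbb R .$$
The $mP$ contributions to $h^w$ are independent. Use the first inequality in (14), average over the positions, and apply Parseval's identity in $x$. This gives
$$\mathbb E\|h^w-\mathbb Eh^w\|^2\le\frac C{mP}\sum_k\alpha_k^2\sum_{n\ge0}\frac{(1+n)^{-3\rho/2}}{\big(1+\ell\,\big|n-|k|^2\big|\big)^2}.$$
Comparing with an integral and rescaling by $\ell\le1$, we bound the inner sum by
$$C\ell^{3\rho/2-1}\int_0^\infty\frac{y^{-3\rho/2}\,dy}{\big(1+\big|y-\ell|k|^2\big|\big)^2}\le C\ell^{3\rho/2-1}\big(1+\ell|k|^2\big)^{-3\rho/2}.$$
Moreover,
$$(1+\ell|k|^2)^{-3\rho/2}\le(1+\ell|k|^2)^{-\rho}\le\ell^{-\rho}\langle k\rangle^{-2\rho}.$$
Since $P\ell=\tau/2$, we conclude that
$$\mathbb E\|h^w-\mathbb Eh^w\|^2\le\frac{C\ell^{\rho/2}}{m\tau}\,\mathcal E^2\le\frac C{mP^{\rho/2}\tau}\,\mathcal E^2.\tag{16}$$
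Choose $\tau_0$ small and $C_0$ large. Adding (15) and (16) gives
$$\mathbb E\|w(\tau)-h^w\|^2\le\|w(0)\|^2-\|w(0)\|_{-\rho}^2+\tfrac18\mathcal E^2.\tag{17}$$
We also have $\mathbb E\|h^w\|^2\le C\mathcal E^2$.

**The noise.** By (14) and (A2), $\|h^\xi\|^2\le C\varepsilon^2/\ell$. The function $\Psi(t)=\Lambda^{-2\rho}e^{\mathrm i(t-\tau)\Delta}w(\tau)$ lies in $H^{1+2\rho}$, so its Fourier series converges absolutely. Therefore
$$\langle w(\tau),h^\xi\rangle=\operatorname{Re}\mathcal M_j\big[\Psi(t,x_i(t))\,\overline{\xi_i(t)}\big].$$
Cauchy–Schwarz and (8) give $\mathbb E|\langle w(\tau),h^\xi\rangle|\le C\varepsilon\mathcal E$. Adding $h^\xi$ thus increases the left side of (17) by at most
$$C\ell^{-1/2}\varepsilon\mathcal E+C\varepsilon^2/\ell\le\tfrac18\mathcal E^2+C\varepsilon^2/\ell .$$
Finally, Lemma 3 with $B=0$ gives
$$\mathbb E\|w_{j+1}\|^2\le\|w_j\|^2-\tfrac12\|w_j\|_{-\rho}^2+\tfrac12\eta^2+C\varepsilon^2/\ell .$$
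This is (2) with $Q_j=\|w_j\|^2$. ∎

### 5.2 Local averages

**Theorem 2.** In setting (S2), assume (A1)–(A2). There is $\tau_0>0$ such that $(\star)$ holds for all $\tau\le\tau_0$ and all $m\ge1$. If in addition $J=\infty$, $\varepsilon=0$ and $\theta=\theta^\dagger$, then $\|v_\theta(t)-u^\dagger(t)\|\to0$ almost surely.

*Proof.* Apply Lemma 5 with $\zeta=c_g/(3C_g)$. Let $w$, $B$ and $Q$ denote their values at the end of the forecast, and put $X=\|g*w\|$. The choice of $\zeta$ gives $\|g*Bw\|\le X/3$.

Since $g$ is real and even, (8), (10) and (A2) imply
$$\mathbb E\langle w+Bw,h\rangle\ge\gamma\langle g*(w+Bw),g*w\rangle-\gamma\varepsilon\|g*(w+Bw)\|\ge\gamma\big(\tfrac23X^2-\tfrac43\varepsilon X\big).$$
By convexity and the choice of $\gamma$,
$$\mathbb EQ(h)\le\tfrac43\gamma^2\|g\|^2\,\mathbb E\mathcal M_j|y_i|^2\le\tfrac23\gamma(X^2+\varepsilon^2).$$
Using $\frac83\varepsilon X\le\frac13X^2+\frac{16}3\varepsilon^2$, we obtain
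$$\mathbb EQ(w-h)\le Q(w)-\tfrac13\gamma X^2+6\gamma\varepsilon^2 .$$
Combine this with Lemmas 3 and 5, with (6), and with $X\ge c_g\|w\|_{-\rho}$. The result is
$$\mathbb EQ_{t_{j+1}}(w_{j+1})\le Q_{t_j}(w_j)-\tfrac13\gamma c_g^2\|w_j\|_{-\rho}^2+C\tau^{1/2}\mathcal E^2+6\gamma\varepsilon^2 .$$
For $\tau$ small, this is (2). ∎

**Remark 2.** In (S2), the gradient of $\mathcal H_{\theta^\dagger}$ is bounded in $\mathbf H$ on balls of $H^s$. The energy error $|\mathcal H_{\theta^\dagger}(v_\theta(t))-\mathcal H_{\theta^\dagger}(u^\dagger(0))|$ therefore obeys the same time-uniform bound.

### 5.3 Unknown parameters

Run the filters $v_\theta$, $\theta\in\boldsymbol\Theta$, on the same readings. Let
$$\mathcal L_j(\theta)=\mathcal M_j|y_i|^2$$
be the mean squared innovation of $v_\theta$ in cycle $j$. By the local theory and (A2), it is bounded by a deterministic constant $\bar L$, which may depend on $\tau$.

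Given a probability measure $\mu_0$ on $\boldsymbol\Theta$, define
$$\mu_{j+1}(d\theta)\propto e^{-\mathcal L_j(\theta)/\bar L}\mu_j(d\theta).$$
In cycle $j$, the output is the mean forecast $\bar v(t)=\int v_\theta(t)\,\mu_j(d\theta)$.

**Theorem 3.** Assume the hypotheses of Theorem 1 or Theorem 2, with $J$ finite. Let $\eta_0\ge0$ and $\boldsymbol\Theta_0=\{\theta:\eta(\theta)\le\eta_0\}$, and suppose $\mu_0(\boldsymbol\Theta_0)>0$. Then
$$\frac1J\sum_{j<J}\mathbb E\operatorname{av}_j\|\bar v-u^\dagger\|^2\le C_*Z^{\frac s{s+\rho}},\qquad Z=\frac{1-\log\mu_0(\boldsymbol\Theta_0)}J+\varepsilon^2+\eta_0^2,$$
with $C_*$ independent of $J$, $\mu_0$ and $\eta_0$. In particular, if (A1) holds for all times, $\varepsilon=0$ and $\theta^\dagger\in\operatorname{supp}\mu_0$, then the left side tends to zero as $J\to\infty$.

No identifiability of $\theta^\dagger$ is required.

*Proof.* Here constants may depend on $\tau$ and $P$. Since the error is bounded, we may assume $Z\le1$.

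Using $e^{-x}\le1-x/2$ on $[0,1]$, we have
$$\int e^{-\sum_j\mathcal L_j/\bar L}d\mu_0=\prod_j\int e^{-\mathcal L_j/\bar L}d\mu_j\le\exp\Big(-\frac1{2\bar L}\sum_j\int\mathcal L_j\,d\mu_j\Big).$$
Restrict the first integral to $\boldsymbol\Theta_0$ and apply Jensen's inequality. With $\mu'=\mu_0(\cdot\mid\boldsymbol\Theta_0)$, this gives
$$\sum_j\int\mathcal L_j\,d\mu_j\le-2\bar L\log\mu_0(\boldsymbol\Theta_0)+2\sum_j\int\mathcal L_j\,d\mu' .$$

Let $w_\theta$ be the forecast error and $e_j(\theta)=\operatorname{av}_j\|Gw_\theta\|^2$. Both $e_j$ and $\mu_j$ are $\mathcal F_j$-measurable, and (8) gives
$$\tfrac12e_j-\varepsilon^2\le\mathbb E[\mathcal L_j\mid\mathcal F_j]\le2e_j+2\varepsilon^2 .$$
Consequently,
$$\frac1J\sum_j\mathbb E\int e_j\,d\mu_j\le CZ+C\sup_{\theta\in\boldsymbol\Theta_0}\frac1J\sum_j\mathbb Ee_j(\theta).\tag{18}$$
For $\theta\in\boldsymbol\Theta_0$, summing (2) and using (5) gives
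$$\frac1J\sum_j\mathbb E\operatorname{av}_j\|w_\theta\|_{-\rho}^2\le CZ.\tag{19}$$

In (S1), apply (3) and Jensen's inequality to (19), and insert the result in (18). In (S2), $\|Gw\|\asymp\|w\|_{-\rho}$, so insert (19) in (18) first and then apply (3) and Jensen's inequality. In both cases,
$$\frac1J\sum_j\mathbb E\int\operatorname{av}_j\|w_\theta\|^2\,d\mu_j\le CZ^{s/(s+\rho)}.$$
Convexity gives the bound for $\bar v$. For the last claim, let $J\to\infty$ and then $\eta_0\to0$. ∎

## 6 Static sensors and optimality

If the exact readings of a solution $u$ have modulus at most $\varepsilon$, admissible noise makes its data identical to those of the zero solution. Every algorithm then has error at least $\|u(t)\|/2$ on one of the two. We use this to show that motion is necessary.

**Proposition 1.** Consider $\mathrm i\dot u=-\Delta u+\kappa|u|^2u$ in dimension two, with static sensors at $x_1,\dots,x_m$.

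1. Suppose that $\kappa=0$, or that the first coordinates of all sensors lie in $\pi\mathbb Q$. Then some nonzero standing wave with $\|u\|_s\le R$ has identically zero readings, for point sensors as well as for the averages of (S2).
2. For arbitrary $\kappa$ and arbitrary positions, there is $c>0$ with the following property. For $T\ge1$ and $0<\varepsilon\le T^{-1/2}$, some solution satisfies
$$\|u(t)\|_1\le R,\qquad\max_i|u(t,x_i)|\le\varepsilon,\qquad\|u(t)\|=c\,(\varepsilon/T)^{1/3}\qquad\text{on }[0,T].$$

Take $\varepsilon=1/T$. Static point sensors then incur an error of order at least $T^{-2/3}$, whereas Theorem 1 gives $O(T^{-10/11})$. Thus no finite static arrangement satisfies $(\star)$ in (S1).

*Proof.* Since $r_2$ is unbounded, some eigenspace of $-\Delta$, with eigenvalue $n$, has dimension greater than $m$. It contains a unit vector $f$ annihilated by all sensors. For $\kappa=0$, a small multiple of $e^{-\mathrm int}f$ proves the first claim.

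For rational positions, choose an integer $N\ge1$ such that all first coordinates lie in $(\pi/N)\mathbb Z$. On real odd $2\pi/N$-periodic functions, $N^2$ is a simple eigenvalue of $-d^2/dx^2$. Bifurcation from a simple eigenvalue [19] gives arbitrarily small smooth nonzero solutions of
$$-\varphi''+\kappa\varphi^3=\lambda\varphi$$
in this class. View $e^{-\mathrm i\lambda t}\varphi$ as a function of the first coordinate. It is odd about every sensor, so all its readings vanish.

For the second claim, take $u(0)=\alpha f$ with $\alpha=c(\varepsilon/T)^{1/3}$, so that $\alpha^2T\le c^2$. For small $c$, Duhamel's formula in the algebra $H^2$ gives, on $[0,T]$,
$$\|u(t)\|_2\le2\alpha\|f\|_2,\qquad\|u(t)-\alpha e^{-\mathrm int}f\|_{L^\infty}\le C_f\,\alpha^3T\le\varepsilon .$$
Conservation of mass gives $\|u(t)\|=\alpha$. ∎

The noise exponent in Theorem 2 cannot be improved, even with a sensor at every point.

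**Proposition 2.** For the same equation in any dimension, suppose that $Gu^\dagger$ is observed at all points and times, with noise bounded by $\varepsilon$. At every time, the worst-case error of any algorithm under (A1) is at least $c\,\varepsilon^{s/(s+\rho)}$ in (S2), and at least $c\,\varepsilon$ in (S1).

*Proof.* Use the plane wave $\alpha\exp\big(\mathrm ik\cdot x-\mathrm i(|k|^2+\kappa\alpha^2)t\big)$. In (S2), take $\langle k\rangle\asymp\varepsilon^{-1/(s+\rho)}$ and $\alpha=2c\,\varepsilon^{s/(s+\rho)}$. For small $c$, we have $\alpha\langle k\rangle^s\le R$ and $\alpha|\hat g(k)|\le\varepsilon$. In (S1), take $k=0$ and $\alpha=2c\,\varepsilon$. ∎

Finally, neither the Hamiltonian structure nor the positivity of $A$ can be dropped from Theorem 2. For $d=1$, consider
$$\dot u=\mathcal JAu+u\qquad\text{and}\qquad\dot u=-\partial_xu+\bar u.\tag{20}$$
The first equation has $A$ as in (S2), but is not Hamiltonian. The second is Hamiltonian, with $\phi=u^qu^p$ and the indefinite symbol $A(k)=k$.

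**Proposition 3.** Observe either equation in (20) with the sensors of (S2), for any fixed $m$ and $\tau$. There is $c>0$ such that the following holds for every algorithm, every $T>0$ and every $0<\varepsilon\le1/2$. Some solution with $\|u\|_s\le R$ on $[0,T]$, together with admissible noise, produces a root-mean-square error of at least $c\,|\log\varepsilon|^{-s}$ at time $T$.

*Proof.* If the terminal value $u(T)=f$ is real, then $\|u(t)\|_s=e^{t-T}\|f\|_s$. Noise can therefore cancel all readings taken before $T-C|\log\varepsilon|$. The remaining readings are at most $M$ real linear functionals of $f$, where $M\asymp|\log\varepsilon|$ is an integer and the implied constants depend on $m$ and $\tau$.

Draw $f$ uniformly from the $L^2$ sphere of radius $R\langle M\rangle^{-s}$ in the real trigonometric polynomials of degree at most $M$. This space has dimension $2M+1$. Given the sensor positions, the common kernel of the functionals has dimension at least $M+1$.

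Changing the sign of the component of $f$ in this kernel preserves both its law and the data. The mean squared error is thus at least $\frac12R^2\langle M\rangle^{-2s}$, and the same bound holds for some fixed $f$. ∎

## 7 Conclusions

One randomly moving sensor suffices for time-uniform filtering in two Hamiltonian settings: the cubic Schrödinger equation on the square two-dimensional torus under an $H^1$ bound, and semilinear equations with positive elliptic dispersion under a higher Sobolev bound. In both, the flow can amplify errors only through a weak norm, and random readings dissipate that norm.

The constants are not optimized, and those of Theorem 1 are very large because they involve the divisor bound. It remains open whether one deterministic path works for all solutions simultaneously, and whether the results extend to Gaussian kernels, quasilinear equations, or the reduced forecasts of [2].
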